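\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dom}{\vartriangleright}

\title{Generalized Ranking of Bandits Beyond the Logarithmic Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller samples sequentially from $N\ge2$ populations and wishes to avoid those whose law does not maximize a given score. Cowan and Katehakis showed that the optimal expected number of activations of such a population is asymptotic to $\ln n/\M$, where $\M$ is a minimal Kullback--Leibler divergence, assumed finite. With heavy tails $\M$ can be infinite, and existing general results then give only $o(\ln n)$. We determine the optimal growth in both cases, in terms of the time taken by finitely many log-likelihood ratios to exceed $\ln n$ together. The lower bound needs no assumption on the family or the score. A UCB policy attains it under conditions implied by those of Cowan and Katehakis, and for countable families it is the only restriction on attainable unbounded rates. Explicit solutions are given for nonparametric cost models without moment assumptions and for stable laws. They exhibit optimal rates such as $(\ln n)^\alpha$ and $\ln n/\ln\ln n$, with exact constants.
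\end{abstract}

\noindent{\bf Keywords:} Multi-armed Bandits, Upper Confidence Bound, Heavy Tails, Infinite Divergence, Renewal Theory

\section{Introduction and Summary}

Let $\F$ be a known family of probability laws on a measurable space $\X$, and let $s:\F\to\mathbb R$ be a score. Bandit $i\in\{1,\dots,N\}$ yields an i.i.d.\ stream $X^i_1,X^i_2,\dots$ with unknown law $f_i\in\F$, and the streams are independent. A policy $\pi$ activates one bandit per period. It may use past observations and independent randomization, but not the horizon. Let $T^i_\pi(n)$ count the activations of $i$ in the first $n$ periods, and call $i$ sub-optimal if $s(f_i)<s^*=\max_j s(f_j)$. A policy is \emph{Uniformly Fast (UF)} if $\E T^i_\pi(n)=o(n^\delta)$ for every $\delta>0$, every instance and every sub-optimal $i$.

With $\I$ the Kullback--Leibler divergence and $\inf\emptyset=\infty$, put
\[
H(\rho)=\{g\in\F:s(g)>\rho\},\qquad \M_f(\rho)=\inf_{g\in H(\rho)}\I(f,g).
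\]
The main theorem of Cowan and Katehakis \cite[Theorem 2]{CK} gives, under five conditions, a policy with
\begin{equation}\label{eq:ck}
\lim_n \frac{\E T^i_\pi(n)}{\ln n}=\frac1{\M_{f_i}(s^*)},
\end{equation}
a limit that no UF policy can improve.

Their first condition is that $\M$ be finite. The heavy tails that motivate their work can violate it, because a risk-averse score may force every better law to have much lighter tails than $f_i$. The classical lower bound is then void, and \eqref{eq:ck} cannot tell a policy making $\sqrt{\ln n}$ mistakes from one making $\ln n/\ln\ln n$. We remove the condition and find the correct rate and constant. Here are two consequences.

\begin{itemize}
\item Let $\F$ be all laws of a real loss $X$, ranked by the exponential criterion $\E e^{\theta X}$, smaller being better. If some bandit has a finite criterion, a Pareto$(\alpha,\beta)$ bandit with $\alpha<1$ is optimally activated
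\[
(1+o(1))\,\frac{\sin\pi\alpha}{\pi\alpha}\Big(\frac{\ln n}{\theta\beta}\Big)^{\alpha}
\]
times in expectation.
\item Let $\F$ be the stable laws, ranked by inverse variance. If the best bandit has variance $\sigma_*^2<\infty$, the corresponding number for a bandit of index $\alpha<2$ and scale $\gamma$ is
\[
\frac{1+o(1)}{\Gamma(1+\alpha)}\Big(\frac{2\sigma_*^2\ln n}{\gamma^2}\Big)^{\alpha/2}.
\]
\end{itemize}
In each model a single policy attains these values without knowing the tails, and also attains \eqref{eq:ck} wherever $\M$ is finite.

Section 2 contains the general theory. Theorem \ref{thm:lower} is the lower bound. Theorem \ref{thm:main}, the main result, shows that a UCB policy attains it, and Proposition \ref{prop:ck} shows that the hypotheses of \cite{CK} imply ours. Theorem \ref{thm:countable} characterizes the attainable rates for any countable family and any score. Sections 3 and 4 treat the two models. Section 3 also shows that comparison with one alternative at a time, which suffices for \eqref{eq:ck}, can lose an arbitrarily large factor. For uncountable families our conditions are only claimed to be sufficient. When the optimal count is bounded, we do not optimize the bound.

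The logarithmic theory is due to Lai and Robbins \cite{LR} and Burnetas and Katehakis \cite{BK}; Garivier, M\'enard and Stoltz \cite{GMS} prove the lower bound without regularity conditions. For attainability see Honda and Takemura \cite{HT} on semi-bounded rewards, Agrawal, Juneja and Koolen \cite{AJK} on rewards with a known moment bound, and Chang and Tan \cite{CT} and Chang \cite{Ch} on risk functionals. The closest recent work is Ramdas \cite{Ra}. For the mean, he characterizes the families on which \eqref{eq:ck} is attainable, and shows that these include the countable families with $\M>0$ but not all uncountable ones. He allows $\M=\infty$, with the conclusion $o(\ln n)$. To our knowledge, matching bounds at the intermediate scales found here have not been obtained before. Bounded regret under side information is studied in \cite{BPR,LM}. Our benchmark extends the stopping time of Wald's one-sided test \cite{Wa}. For fixed-sample tests between two known laws, sample sizes up to constant factors, with no finite divergence assumed, are given by Pensia, Jog and Loh \cite{PJL}. Other borrowed tools are credited where they are used.

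\section{Optimality and First Passage Times}

Fix $f\in\F$ and an i.i.d.\ stream $X_1,X_2,\dots$ from $f$. Unless indicated otherwise, integrability and almost sure statements refer to $f$. We write w.h.p.\ for ``with probability tending to one'' as $x$ or $n$ grows. Constants $C$ may change from line to line and may depend on the instance.

For a law $g$, let $Z_g$ be the density with respect to $f$ of the $f$-absolutely continuous part of $g$, and put $\xi_g=-\ln Z_g\in(-\infty,\infty]$. For densities, $\xi_g=\ln(f/g)$. Always $\E_f e^{-\xi_g}\le1$ and $\E_f\xi_g=\I(f,g)$.

Call a measurable $\psi:\X\to(-\infty,\infty]$ \emph{admissible} if $\E_f e^{-a\psi}<1$ for some $a>0$. Examples are $\xi_g$ for $g\ne f$, with $a=1/2$, and any nonnegative function that is not almost surely zero. For a finite set $\Psi$ of functions define
\[
S_k(\psi)=\sum_{l=1}^k\psi(X_l),\qquad
\tau_\Psi(x)=\inf\{k\ge1:S_k(\psi)\ge x\text{ for all }\psi\in\Psi\},\qquad R_\Psi(x)=\E_f\tau_\Psi(x).
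\]
In particular $\tau_\emptyset=1$. For a finite set $G$ of laws, $\tau_G$ and $R_G$ refer to $\Psi=\{\xi_g:g\in G\}$. We omit braces around singletons.

Functions with infinite means will be compared through their differences, as in the treatment of infinite divergences by Lardy, Gr\"unwald and Harremo\"es \cite{LGH}. Write
\[
\psi\dom\psi'\quad\text{if}\quad \psi\ge\psi'+r\ \text{ a.s.\ for some integrable $r$ with }\E_f r>0.
\]

\begin{lemma}\label{lem:passage}
Let $\Psi$ be a finite set of admissible functions.
\begin{itemize}
\item[(a)] $R_\Psi$ is finite, non-decreasing and subadditive on $(0,\infty)$, so $R_\Psi(x)=O(x)$. Moreover $\|\tau_\Psi(x)\|_2\le CR_\Psi(x)$ for $x\ge1$.
\item[(b)] Let $c>0$ and let $\Psi'$ be finite. If each $\psi'\in\Psi'$ satisfies $\psi'\dom c\psi$ for some $\psi\in\Psi$, then $\tau_{\Psi'}(x)\le\tau_\Psi(bx)$ w.h.p., for every $b>1/c$.
\end{itemize}
\end{lemma}

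\noindent See the Appendix for the proof.

\subsection{The Lower Bound}

In statements about bandit $i$ we take $f=f_i$ and compute passage times on the stream of that bandit.

\begin{theorem}\label{thm:lower}
Let $\F$ and $s$ be arbitrary, $\pi$ UF and $i$ sub-optimal. For every nonempty finite $G\subset H(s^*)$ and every $0<c<1$,
\[
T^i_\pi(n)\ge\tau_G(c\ln n)\quad\text{w.h.p.},\qquad
\liminf_n\frac{\E T^i_\pi(n)}{R_G(c\ln n)}\ge1 .
\]
\end{theorem}

The proof, in the Appendix, uses the change of measure of \cite{LR,BK}, but does not replace the log-likelihood ratio by its mean. If $\I(f,g)<\infty$, the strong law gives $\tau_g(x)/x\to1/\I(f,g)$ almost surely. Thus Theorem \ref{thm:lower} contains the classical bound $\liminf_n\E T^i_\pi(n)/\ln n\ge1/\M_{f_i}(s^*)$.

Often all these bounds can be summarized by one passage time. A nonempty finite set $\Psi$ of admissible functions is \emph{least favorable} at $(f,\rho)$ if, for every $0<c<1$:
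\begin{itemize}
\item[(i)] each $g\in H(\rho)$ satisfies $\xi_g\dom c\psi$ for some $\psi\in\Psi$;
\item[(ii)] each $\psi\in\Psi$ satisfies $\psi\dom c\xi_g$ for some $g\in H(\rho)$.
\end{itemize}
If $0<\M_f(\rho)<\infty$, the constant function $\M_f(\rho)$ is least favorable. For (i), truncate $\xi_g$ from above; for (ii), take $g$ nearly attaining the infimum. Its passage time is $\lceil x/\M_f(\rho)\rceil$.

\subsection{Attaining the Bound}

An \emph{index} is a family of statistics $u(x;X_1,\dots,X_k)\in[-\infty,\infty]$, for $k\ge1$ and $x\ge1$, non-decreasing in $x$. We abbreviate it to $u_k(x)$ and put
\[
\zeta_\rho(x)=\inf\{k\ge1:u_k(x)\le\rho\}.
\]
\begin{itemize}
\item {\bf Condition C1:} For every $g\in\F$ and $\epsilon>0$ there is $C$ with $\PP_g(\inf_k u_k(x)<s(g)-\epsilon)\le Ce^{-x}$ for all $x\ge1$.
\end{itemize}
The index is \emph{exact} if this also holds for $\epsilon=0$. We call $\epsilon$ \emph{permitted} if $\epsilon>0$, or if $\epsilon=0$ and the index is exact.
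\begin{itemize}
\item {\bf Condition C2:} For every $f\in\F$ and $\rho>s(f)$, $\zeta_\rho(x)\le x^2$ w.h.p.
\item {\bf Condition C3 at $(f,\rho)$:} For every $c>1$ there are a permitted $\epsilon<\rho-s(f)$ and a finite $G\subset H(\rho)$ such that $\zeta_{\rho-\epsilon}(x)\le\tau_G(cx)$ w.h.p.
\end{itemize}

Conditions C2 and C3 ask for no rate of convergence and no integrability. To control expectations we restart the index at every observation:
\[
v_k(x)=\min_{0\le a<b\le k}u\big(x+2\ln(a+1);X_{a+1},\dots,X_b\big).
\]
Repetition on fresh blocks serves a similar purpose in \cite{Ra}. Note that $v_k(x)$ is non-increasing in $k$ and non-decreasing in $x$. Let $v^i_k$ be this statistic for bandit $i$, and let $\ell_n=\lceil\ln n+2\ln\ln(n+2)\rceil$.

\medskip
\noindent{\bf Policy $\pi^*$ (UCB-$u$):}
\begin{itemize}
\item[i)] In the first $N$ periods, sample each bandit once.
\item[ii)] For $n\ge N$, let $w=\max_i v^i_{T^i(n)}(\ell_n)$. Find the least integer $x\ge1$ for which some $i$ has $v^i_{T^i(n)}(x)=w$, and sample such an $i$ in period $n+1$.
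\end{itemize}
So the policy takes a bandit of largest index, and breaks ties in favor of the one that needs the least optimism to reach that value.

\begin{lemma}\label{lem:policy}
Assume C1 and C2. Let $i$ be sub-optimal and let $\rho=s^*-\epsilon>s(f_i)$, with $\epsilon$ permitted.
\begin{itemize}
\item[(a)] There is an integrable $W$ with $T^i_{\pi^*}(n)\le\zeta_\rho(\ell_n)+W$ for all $n\ge N$. Also $\E T^i_{\pi^*}(n)=O(\ln^3n)$.
\item[(b)] If $\zeta_\rho(x)\le\tau_\Psi(bx)$ w.h.p., for some $b>0$ and some finite admissible $\Psi$, then
\[
\E T^i_{\pi^*}(n)\le(1+o(1))R_\Psi(b\ell_n)+O(1).
\]
\end{itemize}
\end{lemma}

\noindent This is proved in the Appendix, and yields the main result.

\begin{theorem}\label{thm:main}
Under C1 and C2, $\pi^*$ is UF. Let $i$ be sub-optimal and suppose C3 holds at $(f_i,s^*)$.
\begin{itemize}
\item[(a)] For every UF policy $\pi$ and every $c>1$,
\[
\E T^i_{\pi^*}(n)\le c\,\E T^i_\pi(\lceil n^c\rceil)+O(1)
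\qquad\text{and}\qquad
\E T^i_{\pi^*}(n)\le 2c\,\E T^i_\pi(n)+O(1).
\]
\item[(b)] Let $\Psi$ be least favorable at $(f_i,s^*)$ and let $c>1$. There is an integrable $W$ such that
\begin{align}
\tau_\Psi(c^{-1}\ln n)&\le T^i_{\pi^*}(n)\le\tau_\Psi(c\ln n)+W&&\text{w.h.p.},\label{eq:path}\\
c^{-1}R_\Psi(c^{-1}\ln n)&\le \E T^i_{\pi^*}(n)\le cR_\Psi(c\ln n)+O(1)&&\text{for large }n.\label{eq:mean}
\end{align}
The left inequalities hold for every UF policy.
\item[(c)] If $\M_{f_i}(s^*)<\infty$, then $\M_{f_i}(s^*)>0$ and $\pi^*$ satisfies \eqref{eq:ck}.
\end{itemize}
\end{theorem}

\begin{proof}
The policy is UF by Lemma \ref{lem:policy}(a). Fix $b>1$ with $b^3<\min(c,2)$, and take $\epsilon$ and $G$ from C3 with constant $b$. Since $\ell_n\sim\ln n$, Lemma \ref{lem:policy}(b) gives
\begin{equation}\label{eq:upper}
\E T^i_{\pi^*}(n)\le(1+o(1))R_G(b^2\ln n)+O(1).
\end{equation}

(a) If $G$ is empty, the right side of \eqref{eq:upper} is bounded. Otherwise, Theorem \ref{thm:lower} at horizon $\lceil n^c\rceil$ with constant $b^2/c$ gives the first inequality. For the second, use $R_G(b^2\ln n)\le2R_G(\frac12b^2\ln n)$ and Theorem \ref{thm:lower} at horizon $n$.

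(b) By property (i) and Lemma \ref{lem:passage}(b), $\tau_G(x)\le\tau_\Psi(bx)$ w.h.p. Hence $\zeta_{s^*-\epsilon}(x)\le\tau_\Psi(b^2x)$ w.h.p., and Lemma \ref{lem:policy} gives both right inequalities. By property (ii) and Lemma \ref{lem:passage}(b), some nonempty finite $G'\subset H(s^*)$ has $\tau_\Psi(x)\le\tau_{G'}(bx)$ w.h.p. Theorem \ref{thm:lower} then gives $T^i_\pi(n)\ge\tau:=\tau_\Psi(c^{-1}\ln n)$ w.h.p., for any UF $\pi$. By Cauchy--Schwarz and Lemma \ref{lem:passage}(a),
\begin{equation}\label{eq:cs}
\E T^i_\pi(n)\ge\E\tau-\|\tau\|_2\,\PP(T^i_\pi(n)<\tau)^{1/2}=(1-o(1))\E\tau .
\end{equation}

(c) By \eqref{eq:upper}, $\E T^i_{\pi^*}(n)=O(\ln n)$, so the classical lower bound forces $\M_{f_i}(s^*)>0$. Apply (b) to the constant function $\M_{f_i}(s^*)$ and let $c\downarrow1$.
\end{proof}

We now compare hypotheses. For estimators $\hat f_k$ and a similarity measure $\nu$, the conditions of \cite{CK} are:
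\begin{itemize}
\item[B1:] $\M_f(\rho)<\infty$ for $f\in\F$ and $\rho\in s(\F)$.
\item[B2:] $s$ is continuous under $\I$. Consequently $\M_f(\rho)>0$ for $\rho>s(f)$.
\item[R1:] $\M_f(\rho)$ is continuous in $\rho$, and in $f$ under $\nu$.
\item[R2:] $\PP_f(\nu(\hat f_k,f)>\delta)=o(1/k)$ for $\delta>0$.
\item[R3:] For some $d_k=o(k)$, $\PP_f(\M_{\hat f_k}(s(f)-\epsilon)>\delta)\le e^{-\Omega(k)}e^{-(k-d_k)\delta}$ for $\epsilon,\delta>0$, with $\Omega(k)$ depending on $f$ and $\epsilon$.
\end{itemize}

\begin{proposition}\label{prop:ck}
Under these conditions, even with $o(1)$ in place of $o(1/k)$ in R2, some index satisfies C1, C2, and C3 at every $(f,\rho)$ with $s(f)<\rho\in s(\F)$.
\end{proposition}

\begin{proof}
Let $u_k(x)=\sup\{s(g):\I(\hat f_k,g)<x/(k-d_k)\}$ if $k>d_k$, and $u_k(x)=\infty$ otherwise. If $u_k(x)<s(f)-\epsilon$, then $\M_{\hat f_k}(s(f)-\epsilon)\ge x/(k-d_k)$. By R3 with $\delta\uparrow x/(k-d_k)$, this has probability at most $e^{-\Omega(k)}e^{-x}$. Summing over $k$ gives C1.

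Conversely, $\M_{\hat f_k}(\rho')\ge x/(k-d_k)$ implies $u_k(x)\le\rho'$. By R1 and consistency, $\zeta_{\rho'}(x)\le bx/\M_f(\rho')$ w.h.p., whenever $b>1$ and $0<\M_f(\rho')<\infty$. By B1 and B2 this covers all $\rho'$ slightly above $s(f)$, and C2 follows by monotonicity in $\rho'$. For C3, use R1 to choose $b>1$, $\epsilon>0$ and $g\in H(\rho)$ with $b^2\I(f,g)<c\,\M_f(\rho-\epsilon)$. Then w.h.p.
\[
\zeta_{\rho-\epsilon}(x)\le \frac{bx}{\M_f(\rho-\epsilon)}\le \frac{cx}{b\,\I(f,g)}\le\tau_g(cx).\qedhere
\]
\end{proof}

\subsection{The Size of the Bound}

When a single function is least favorable, the divergence in \eqref{eq:ck} is replaced by its truncation at $\ln n$. For $\psi\ge0$ put $m_\psi(x)=\E_f\min(\psi,x)$.

We use two classical facts. Suppose $\E_f\psi=\infty$ and $\PP_f(\psi>x)$ varies regularly with index $-\alpha$, where $0<\alpha\le1$. Then \cite[Theorem 5]{Er}
\begin{equation}\label{eq:erickson}
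R_\psi(x)\sim\frac{x}{\Gamma(1+\alpha)\Gamma(2-\alpha)\,m_\psi(x)},
\end{equation}
which varies regularly with index $\alpha$. If $\alpha<1$, then also \cite[Sections XI.5 and XIV.3]{Fe}
\begin{equation}\label{eq:feller}
R_\psi(x)\sim\frac{\sin\pi\alpha}{\pi\alpha\,\PP_f(\psi>x)},\qquad
\frac{\tau_\psi(x)}{R_\psi(x)}\Rightarrow\Gamma(1+\alpha)Y_\alpha^{-\alpha},
\end{equation}
where $\E e^{-\lambda Y_\alpha}=e^{-\lambda^\alpha}$. The limit is the Mittag-Leffler law of mean one.

\begin{corollary}\label{cor:size}
In Theorem \ref{thm:main}(b), let $\Psi=\{\psi\}$ with $\psi\ge0$. Then
\[
(1-o(1))\frac{\ln n}{m_\psi(\ln n)}\le\E T^i_{\pi^*}(n)\le(2+o(1))\frac{\ln n}{m_\psi(\ln n)}+O(1).
\]
Under the hypotheses of \eqref{eq:erickson}, $\E T^i_{\pi^*}(n)\sim R_\psi(\ln n)$, and every UF policy $\pi$ satisfies
\[
\liminf_n\ \E T^i_\pi(n)\big/\E T^i_{\pi^*}(n)\ge1 .
\]
If moreover $\alpha<1$, then $T^i_{\pi^*}(n)/\E T^i_{\pi^*}(n)$ has the limit law in \eqref{eq:feller}.
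\end{corollary}

\begin{proof}
Truncating $\psi$ at $x$ does not change $\tau_\psi(x)$, and the truncated sum at that time lies in $[x,2x]$. Wald's identity gives the standard bounds $x\le m_\psi(x)R_\psi(x)\le2x$. Insert these in \eqref{eq:mean}, use that $m_\psi$ is non-decreasing, and let $c\downarrow1$. Under regular variation, $R_\psi(x)\to\infty$ and $R_\psi(cx)/R_\psi(x)\to c^\alpha$. The other claims follow from \eqref{eq:path} and \eqref{eq:mean} as $c\downarrow1$.
\end{proof}

The next two results locate least favorable functions. Both use the following fact:
\begin{equation}\label{eq:absorb}
\text{if $\psi\ge0$, $\E_f\psi=\infty$, $r$ is integrable and $0<c<1$, then }\ \psi+r\dom c\psi .
\end{equation}
Indeed, $(1-c)\min(\psi,K)+r$ has positive mean for large $K$.

\begin{lemma}\label{lem:criterion}
Let $\Psi$ be a nonempty finite set of finite, nonnegative functions with infinite means. Suppose that:
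\begin{itemize}
\item each $g\in H(\rho)$ has $\E_ge^\psi<\infty$ for some $\psi\in\Psi$;
\item for each $\psi\in\Psi$ and $b>1$, some $g\in H(\rho)$ has $\xi_g\le b\psi+C$.
\end{itemize}
Then $\M_f(\rho)=\infty$ and $\Psi$ is least favorable at $(f,\rho)$.
\end{lemma}

\begin{proof}
If $\E_ge^\psi<\infty$, then $\E_fe^{\psi-\xi_g}<\infty$, so $(\psi-\xi_g)^+$ is integrable. Hence $\I(f,g)=\infty$, and \eqref{eq:absorb} gives (i). For (ii), take $b$ with $cb<1$. Then $\psi-cC\dom cb\psi$ by \eqref{eq:absorb}, so $\psi\dom c\xi_g$.
\end{proof}

\begin{proposition}\label{prop:convex}
If $H(\rho)$ is nonempty and closed under countable mixtures, and $\M_f(\rho)=\infty$, then $\{\xi_g^+\}$ is least favorable at $(f,\rho)$ for some $g\in H(\rho)$.
\end{proposition}

The proof is in the Appendix. Example 3 below shows that the mixture assumption cannot be dropped.

\subsection{Indices Without Estimators, and Countable Families}

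The conditions can be checked from the structure of $(\F,s)$ alone. Let $\phi_1,\phi_2,\dots:\X\to(-\infty,\infty]$ be a \emph{dictionary} of measurable functions, and let $V_j=\{g\in\F:\E_ge^{\phi_j}\le1\}$. Define
\begin{equation}\label{eq:dict}
u_k(x)=\inf_{K\ge1}\ \sup\big\{s(g):\ g\in\F,\ \ S_k(\phi_j)<x+j\ \text{ for all $j\le K$ with }g\in V_j\big\}.
\end{equation}
Each supremum depends on finitely many events, so $u_k(x)$ is measurable.
\begin{itemize}
\item {\bf Condition D1:} For every $f$ and $\rho>s(f)$, finitely many $V_j$ with $\phi_j\dom0$ cover $H(\rho)$.
\item {\bf Condition D2 at $(f,\rho)$:} For every $0<c<1$, $H(\rho)$ is covered by finitely many $V_j$, each having $\phi_j\dom c\xi_g$ for some $g\in H(\rho)$.
\end{itemize}
Countable collections of tests and covering arguments are used for linear growth rates by Ram and Ramdas \cite{RR} and in \cite{Ra}. Condition D2 remains informative when all the means are infinite.

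\begin{proposition}\label{prop:dict}
The index \eqref{eq:dict} is exact, D1 implies C2, and D2 implies C3. In particular, under D1, $\E T^i_{\pi^*}(n)$ is bounded for every sub-optimal $i$ if $s^*$ is the maximum of $s$ on $\F$.
\end{proposition}

\begin{proof}
If $u_k(x)<s(g)$, then $S_k(\phi_j)\ge x+j$ for some $j$ with $g\in V_j$. For such $j$, $e^{S_k(\phi_j)}$ is a supermartingale under $g$. By Ville's inequality, the probability that this ever happens is at most $\sum_je^{-x-j}\le e^{-x}$.

If the sets $V_j$, $j\in A$, cover $H(\rho)$ and $A$ is finite, then $\zeta_\rho(x)\le\tau_{\{\phi_j:j\in A\}}(x+C)$. Under D1 this is almost surely $O(x)$, by the strong law. Under D2, Lemma \ref{lem:passage}(b) gives C3 with $\epsilon=0$. Finally, if $H(s^*)$ is empty then $\zeta_{s^*}=1$, and Lemma \ref{lem:policy}(a) applies.
\end{proof}

The last assertion covers the failure of B1 through an attained maximum, which is raised in \cite[Section 2.3]{CK}. For countable families no condition at all is needed.

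\begin{theorem}\label{thm:countable}
Let $\F$ be countable and $s$ arbitrary. For each pair $(f,\rho)$ with $s(f)<\rho\in s(\F)$, let $r_{f,\rho}$ be a non-decreasing unbounded function. The following are equivalent.
\begin{itemize}
\item[(a)] Some UF policy satisfies $\E T^i_\pi(n)\le c\,r_{f_i,s^*}(c\ln n)$ for all large $n$, for every instance, sub-optimal $i$ and $c>1$.
\item[(b)] $R_G(x)\le c\,r_{f,\rho}(cx)$ for all large $x$, for every pair $(f,\rho)$, finite $G\subset H(\rho)$ and $c>1$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a)$\Rightarrow$(b), apply Theorem \ref{thm:lower} to the instance consisting of $f$ and $N-1$ copies of a law of score $\rho$, at $n=\lceil e^{bx}\rceil$ with $b>1$ close to $1$.

For the converse we use a slowly growing list of alternatives, as in \cite[Lemma 5]{Ra}. Enumerate $\F$ as $g_1,g_2,\dots$, with repetitions if necessary, and take densities with respect to $\sum_j2^{-j}g_j$. Let $L^j_k=\prod_{l\le k}g_j(X_l)$ and $q_k=\sum_j2^{-j}L^j_k$. For a non-decreasing $K(x)\to\infty$ put
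\[
u_k(x)=\max\{s(g_j):j\le K(x),\ q_k<e^xL^j_k\},\qquad \max\emptyset=-\infty .
\]
Ville's inequality for $q_k/L^j_k$ under $g_j$, applied once $K(x)\ge j$, shows that this index is exact. If $f=g_a$ and $G_K=H(\rho)\cap\{g_1,\dots,g_K\}$, then $q_k\ge2^{-a}L^a_k$ gives
\[
\zeta_\rho(x)\le\tau_{G_{K(x)}}(x+a).
\]
Enumerate the pairs $(f,\rho)$. By Lemma \ref{lem:passage}(a) and hypothesis (b), there are $x_K\uparrow\infty$ such that for $x\ge x_K$:
\begin{itemize}
\item for $f=g_a$ with $a\le K$, every $G\subset\{g_1,\dots,g_K\}\setminus\{f\}$ has $R_G(x+a)\le x^{3/2}$;
\item each of the first $K$ pairs has $R_{G_K}(x+a)\le(1+1/K)\,r_{f,\rho}((1+1/K)x)$.
\end{itemize}
Let $K(x)$ be the largest $K$ with $x_K\le x$, or $0$ if there is none. The first property and Markov's inequality give C2, so $\pi^*$ is UF. The second property and Lemma \ref{lem:policy}(a) with $\epsilon=0$ give (a), because $r_{f,\rho}$ is unbounded and $\ell_n\sim\ln n$.
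\end{proof}

This includes the failure of B2 as well: if $\M_f(\rho)=0$, condition (b) for that pair says exactly that $r_{f,\rho}(x)/x\to\infty$.

\section{The Nonparametric Cost Model under General Score Functionals}

Let $\F$ be the family of \emph{all} laws on $\X$. Let $h=(h_1,\dots,h_d):\X\to[0,\infty)^d$ be measurable costs with $\inf_y\max_jh_j(y)=0$, and take
\[
s(f)=\Phi(\E_fh),
\]
where $\Phi:[0,\infty]^d\to\mathbb R$ is continuous and non-increasing in each coordinate. Expected costs may be infinite.

Call a level $\rho$ \emph{regular} if $\Phi(z)\ge\rho$ implies $\Phi(tz)>\rho$ for all $0<t<1$. If $d=1$ and $\Phi$ is strictly decreasing, every level in $(\Phi(\infty),\Phi(0))$ is regular, so the theorem below then covers every instance.

For $J\subset\{1,\dots,d\}$, let $z^J$ equal $0$ on $J$ and $\infty$ off $J$, and put
\[
\psi_J=\ln\Big(1+\sum_{j\in J}h_j\Big),\qquad \mathcal J(\rho)=\{J:\Phi(z^J)>\rho\}.
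\]

\noindent{\bf Policy $\pi^*_h$ (UCB-COST):} Run $\pi^*$ with the index \eqref{eq:dict}, for the dictionary of all functions $\ln(\lambda_0+\sum_j\lambda_jh_j)$ with rational $\lambda_0>0$ and $\lambda_j\ge0$.

\begin{theorem}\label{thm:cost}
Policy $\pi^*_h$ is UF. Let $i$ be sub-optimal. If $s^*=\Phi(0)$, then $\E T^i_{\pi^*_h}(n)$ is bounded. If $s^*$ is regular, then C3 holds at $(f_i,s^*)$, so Theorem \ref{thm:main} applies, and:
\begin{itemize}
\item[(a)] if $\E_{f_i}\psi_J<\infty$ for some $J\in\mathcal J(s^*)$, then $0<\M_{f_i}(s^*)<\infty$ and \eqref{eq:ck} holds;
\item[(b)] otherwise $\M_{f_i}(s^*)=\infty$ and $\{\psi_J:J\in\mathcal J(s^*)\}$ is least favorable.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\rho>s(f)$, and let $B=\{z:\Phi(z)\ge\rho\}$, a compact subset of $[0,\infty]^d$.

\emph{Condition D1.} Each $z\in B$ has $z_j<\E_fh_j$ for some $j$, by monotonicity of $\Phi$. Choose a rational $a$ strictly between these values, and $K$ with $\E_f\min(h_j,K)>a$. For small rational $\lambda>0$, the bounded function $r=\ln(1-\lambda+\lambda\min(h_j,K)/a)$ has positive mean. So $\phi=\ln(1-\lambda+\lambda h_j/a)$ satisfies $\phi\dom0$, and $\E_ge^\phi\le1$ whenever $\E_gh_j\le a$. Finitely many of the open sets $\{z':z'_j<a\}$ cover $B$, which proves D1. The first two assertions follow from Proposition \ref{prop:dict} and Theorem \ref{thm:main}.

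For $g$ with $\E_gh_j\le a$, Jensen's inequality gives $\I(f,g)\ge\E_fr-\ln\E_ge^r\ge\E_fr$. The cover being finite, $\M_f(\rho)>0$.

\emph{Constructing alternatives.} Now let $\rho$ be regular. Fix $0<c<1$, and $0<t<1$ with $3\ln(1/t)<(1-c)\M_f(\rho)$. Given $z\in B$, let $J=\{j:z_j<\infty\}$. By regularity and continuity there is a vector $b$, with $z_j<b_j<\infty$ on $J$ and $b_j=\infty$ off $J$, such that $\Phi(tb)>\rho$. Suppose that a finite, almost surely positive function $p$ satisfies
\begin{equation}\label{eq:dual}
\E_f[1/p]\le1,\qquad \E_f[h_j/p]\le b_j\quad(j\in J).
\end{equation}
Choose $y_0$ with $h_j(y_0)\le(t-t^2)b_j$ for $j\in J$, and define the law
\[
g=\frac{t^2}{p}\,f+\big(1-t^2\E_f[1/p]\big)\delta_{y_0}.
\]
Then $\E_gh\le tb$, so
\begin{equation}\label{eq:alt}
g\in H(\rho),\qquad \xi_g\le\ln p+2\ln(1/t).
\end{equation}
The choice $p=1+\sum_{j\in J}h_j/b_j$ always satisfies \eqref{eq:dual}. Hence
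\begin{equation}\label{eq:crude}
\xi_g\le\psi_J+C\quad\text{for some }g\in H(\rho).
\end{equation}

\emph{Condition D2.} The box $[0,b]$ is a neighborhood of $z$. By compactness, it suffices to find $g\in H(\rho)$ and a dictionary element $\phi\dom c\xi_g$ such that $\E_{g'}e^\phi\le1$ whenever $\E_{g'}h\le b$.

If $\E_f\psi_J=\infty$, take $\phi=\psi_J+\ln\lambda$ with $\lambda>0$ small and rational, and use \eqref{eq:crude} and \eqref{eq:absorb}.

If $\E_f\psi_J<\infty$, we use the dual problem of \cite{HT}, with several constraints. Let $p$ maximize $\E_f\ln p$ over the convex hull of the functions $1$ and $h_j/b_j$, $j\in J$. A maximizer exists, because the integrands are bounded above by $\psi_J+C$, so the objective is upper semicontinuous. The maximum is nonnegative, so $p>0$ almost surely. For any $p'$ in the hull,
\[
\lambda^{-1}\E_f\ln(1-\lambda+\lambda p'/p)\le0 .
\]
Monotone convergence as $\lambda\downarrow0$ gives $\E_f[p'/p]\le1$, which implies \eqref{eq:dual}. Let $g$ be as in \eqref{eq:alt}; then $\xi_g$ is integrable. Increase the constant term of $tp$, and its coefficients of $h_j$ for $j\in J$, slightly to positive rationals. This gives a dictionary element with $e^\phi\ge tp$ and $\E_{g'}e^\phi\le1$ on the box. Finally,
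\[
\phi-c\xi_g\ge(1-c)\xi_g-3\ln(1/t),
\]
whose mean is positive by the choice of $t$. This proves D2, and hence C3.

\emph{The two cases.} For $J\in\mathcal J(\rho)$, \eqref{eq:crude} applies with $z=z^J$. In case (a) it gives $\M_f(\rho)<\infty$, and Theorem \ref{thm:main}(c) applies. In case (b) it gives the second hypothesis of Lemma \ref{lem:criterion}. For the first, let $g\in H(\rho)$ and $J=\{j:\E_gh_j<\infty\}$. Then $J\in\mathcal J(\rho)$ and $\E_ge^{\psi_J}<\infty$.
\end{proof}

\noindent{\bf Example 1 (Pareto losses).} Let $\X=\mathbb R$, $d=1$, $h(y)=e^{\theta y}$ with $\theta>0$, and $\Phi(z)=1/(1+z)$. Suppose $s^*>0$, and let bandit $i$ have $\PP(X>y)=(\beta/y)^\alpha$ for $y\ge\beta$. Here $\psi=\ln(1+e^{\theta X})$ has $\PP(\psi>x)\sim(\theta\beta/x)^\alpha$. Theorem \ref{thm:cost} and Corollary \ref{cor:size} give
\[
\E T^i_{\pi^*_h}(n)\sim
\begin{cases}
\ln n/\M_{f_i}(s^*),&\alpha>1,\\[3pt]
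\ln n/(\theta\beta\ln\ln n),&\alpha=1,\\[3pt]
\dfrac{\sin\pi\alpha}{\pi\alpha}\Big(\dfrac{\ln n}{\theta\beta}\Big)^\alpha,&\alpha<1 .
\end{cases}
\]
No UF policy improves any of these constants. The logarithmic law ends exactly where the mean becomes infinite, and from there on the constant does not depend on $s^*$.

\medskip
\noindent{\bf Example 2 (All concave rates occur).} Take $\X=[0,\infty)$, $h(y)=y$ and $\Phi(z)=1/(1+z)$, so that the goal is the least mean cost, and let $0<s^*<1$. Let $r$ be positive, concave and unbounded on $(0,\infty)$, with $r(x)=o(x)$. Then $x/r(x)$ is non-decreasing and $1/r(x)$ is non-increasing. So $x/r(x)$ is within a factor $2$ of its least concave majorant $m$, which is unbounded and $o(x)$. Choose $f_i$ so that $\psi=\ln(1+X)$ has $\PP(\psi>x)=\min(1,m'(x+))$. Then $m_\psi=m+O(1)$, and the optimal number of activations has order $r(\ln n)$.

\medskip
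\noindent{\bf Example 3 (One alternative is not enough).} Let $\X=[0,\infty)^d$, $h(y)=y$ and $\Phi(z)=1/(1+\min_jz_j)$. Every $s^*\in(0,1)$ is regular, and $\mathcal J(s^*)$ consists of all nonempty sets. Under $f_i$ let the coordinates be i.i.d., with $q(x)=\PP(\ln(1+h_1)\ge x)$ slowly varying. The least favorable passage time is $\max_j\tau_j(x)$, where $\tau_j$ is the passage time of $\psi_{\{j\}}$.

By Karamata's theorem, $\E[\psi_{\{j\}};\psi_{\{j\}}<x]=o(xq(x))$. So w.h.p.\ $\tau_j(x)$ is the time of the first increment of size at least $x$, and the variables $q(x)\tau_j(x)$ converge in law to independent standard exponentials. They are bounded in $L^2$ by Lemma \ref{lem:passage}(a), since $\E\tau_j(x)\le1/q(x)$. Theorem \ref{thm:main}(b) gives the optimal value
\[
\E T^i_{\pi^*_h}(n)\sim\frac{1+\frac12+\dots+\frac1d}{q(\ln n)} .
\]
On the other hand, each $g\in H(s^*)$ has $\xi_g\dom\frac12\psi_{\{j\}}$ for some $j$. Lemma \ref{lem:passage} and the argument of \eqref{eq:cs} then give $R_g(x)\le(1+o(1))\E\tau_j(3x)\sim1/q(x)$. Restricted to single alternatives, Theorem \ref{thm:lower} would therefore lose a factor of at least $\ln d$.

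\section{Stable Bandits: Minimizing Variance}

Cowan and Katehakis \cite[Section 6.2]{CK} rank Normal bandits by $s(f)=1/\mathrm{Var}(f)$. We keep this score and let $\F$ be all non-degenerate stable laws. A law of index $\alpha$ and scale $\gamma$ has characteristic function of modulus $e^{-|\gamma t|^\alpha}$. It is Normal if $\alpha=2$, and has score $0$ otherwise.

Let $\hat\sigma_k^2$ be the unbiased sample variance. Put $\Lambda(z)=z-1-\ln z$, and let $L^+$ be the inverse of $\Lambda$ on $[1,\infty)$. The following index is that of \cite{CK}.

\medskip
\noindent{\bf Policy $\pi^*_\sigma$ (UCB-STABLE):} Run $\pi^*$ with $u_k(x)=\hat\sigma_k^{-2}L^+(2x/(k-2))$ for $k\ge3$, and $u_1=u_2=\infty$.

\begin{theorem}\label{thm:stable}
Policy $\pi^*_\sigma$ is UF. Let $s^*=1/\sigma_*^2$ and let $i$ be sub-optimal. Then
\[
\E T^i_{\pi^*_\sigma}(n)\sim
\begin{cases}
\dfrac{2\ln n}{\Lambda(\sigma_i^2/\sigma_*^2)}&\text{if $f_i$ is Normal with variance }\sigma_i^2,\\[10pt]
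\dfrac1{\Gamma(1+\alpha)}\Big(\dfrac{2\sigma_*^2\ln n}{\gamma^2}\Big)^{\alpha/2}&\text{if $f_i$ has index $\alpha<2$ and scale }\gamma .
\end{cases}
\]
Every UF policy $\pi$ has $\liminf_n\E T^i_\pi(n)/\E T^i_{\pi^*_\sigma}(n)\ge1$.
\end{theorem}

\begin{proof}
Condition C1 is trivial for laws of score $0$. For a Normal law of variance $\sigma^2$, the Chernoff bound reads $\PP(\hat\sigma_k^2\ge z\sigma^2)\le e^{-(k-1)\Lambda(z)/2}$ for $z\ge1$. Also $\Lambda(zz')\ge\Lambda(z)+\Lambda(z')$ for $z,z'\ge1$. Hence, for $0<t<1$,
\[
\PP(u_k(x)<t/\sigma^2)\le e^{-x}e^{-(k-1)\Lambda(1/t)/2},
\]
and summing over $k$ gives C1.

For $\rho'>0$ and $k\ge3$, we have $u_k(x)\le\rho'$ exactly when
\[
D_k(\rho'):=\tfrac12(k-2)\,\Lambda\big(\max(1,\rho'\hat\sigma_k^2)\big)\ge x .
\]
If $f$ is Normal and $\rho'>s(f)$, then $D_k(\rho')/k\to\Lambda(\rho'\sigma^2)/2=\M_f(\rho')$ almost surely. Conditions C2 and C3 follow as in Proposition \ref{prop:ck}.

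Now let $f$ have index $\alpha<2$, let $\rho>0$, and put $\psi(y)=\rho y^2/2$, so that $\E_f\psi=\infty$. Every $g\in H(\rho)$ is Normal with variance below $1/\rho$, so $\E_ge^\psi<\infty$. Stable densities are bounded, so for $b>1$ the centered Normal law $g$ of variance $1/(b\rho)$ has $\xi_g\le b\psi+C$. By Lemma \ref{lem:criterion}, $\{\psi\}$ is least favorable.

Let $A_k=k^{-1}\sum_{l\le k}X_l^2$, which tends to infinity almost surely. For any $K$, Cauchy--Schwarz bounds the sample mean by
\[
|\bar X_k|\le K+A_k^{1/2}\big(k^{-1}\#\{l\le k:|X_l|>K\}\big)^{1/2}.
\]
Letting $k$ and then $K$ grow shows that $\bar X_k^2/A_k\to0$, so $\hat\sigma_k^2\sim A_k$. Therefore $D_k(\rho')/S_k(\psi)\to\rho'/\rho$ almost surely. Since $\tau_\psi(x)\to\infty$, we get $\zeta_{\rho'}(x)\le\tau_\psi(bx)$ w.h.p.\ for every $b>\rho/\rho'$. This gives C2. With $\rho'\uparrow\rho$, property (ii) of $\psi$ and Lemma \ref{lem:passage}(b), it also gives C3.

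Theorem \ref{thm:main}(c) now settles the Normal case. For $\alpha<2$, the stable tail satisfies $\PP_f(|X|>y)\sim\frac2\pi\Gamma(\alpha)\sin(\frac{\pi\alpha}2)(\gamma/y)^\alpha$ \cite[Property 1.2.15]{ST}. So the tail of $\psi$ has index $-\alpha/2$, and \eqref{eq:feller} gives
\[
R_\psi(x)\sim\frac{\sin(\pi\alpha/2)}{\pi\alpha/2}\cdot\frac{\pi}{2\Gamma(\alpha)\sin(\pi\alpha/2)}\Big(\frac{2x}{\rho\gamma^2}\Big)^{\alpha/2}
=\frac1{\Gamma(1+\alpha)}\Big(\frac{2x}{\rho\gamma^2}\Big)^{\alpha/2}.
\]
Apply Corollary \ref{cor:size} with $\rho=1/\sigma_*^2$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AJK} S. Agrawal, S. Juneja and W. M. Koolen (2021), Regret minimization in heavy-tailed bandits. \emph{COLT}.
\bibitem{BPR} S. Bubeck, V. Perchet and P. Rigollet (2013), Bounded regret in stochastic multi-armed bandits. \emph{COLT}.
\bibitem{BK} A. N. Burnetas and M. N. Katehakis (1996), Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.} 17, 122--142.
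\bibitem{Ch} J. Q. L. Chang (2026), Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards. arXiv:2606.09191.
\bibitem{CT} J. Q. L. Chang and V. Y. F. Tan (2021), A unifying theory of Thompson sampling for continuous risk-averse bandits. arXiv:2108.11345.
\bibitem{CK} W. Cowan and M. N. Katehakis (2015), Sequential experimentation under generalized ranking. arXiv preprint, October 2015.
\bibitem{Er} K. B. Erickson (1970), Strong renewal theorems with infinite mean. \emph{Trans. Amer. Math. Soc.} 151, 263--291.
\bibitem{Fe} W. Feller (1971), \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\bibitem{GMS} A. Garivier, P. M\'enard and G. Stoltz (2019), Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.} 44, 377--399.
\bibitem{HT} J. Honda and A. Takemura (2015), Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{J. Mach. Learn. Res.} 16, 3721--3756.
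\bibitem{Ka} C. Kardaras (2010), Num\'eraire-invariant preferences in financial modeling. \emph{Ann. Appl. Probab.} 20, 1697--1728.
\bibitem{LR} T. L. Lai and H. Robbins (1985), Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6, 4--22.
\bibitem{LGH} T. Lardy, P. Gr\"unwald and P. Harremo\"es (2024), Reverse information projections and optimal e-statistics. \emph{IEEE Trans. Inform. Theory} 70.
\bibitem{LRR} M. Larsson, A. Ramdas and J. Ruf (2025), The numeraire e-variable and reverse information projection. \emph{Ann. Statist.} 53.
\bibitem{LM} T. Lattimore and R. Munos (2014), Bounded regret for finite-armed structured bandits. \emph{NIPS}.
\bibitem{PJL} A. Pensia, V. Jog and P.-L. Loh (2024), The sample complexity of simple binary hypothesis testing. \emph{COLT}.
\bibitem{RR} A. Ram and A. Ramdas (2026), Power one sequential tests exist for weakly compact $\mathcal P$ against $\mathcal P^c$. arXiv:2604.03218.
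\bibitem{Ra} A. Ramdas (2026), Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
\bibitem{ST} G. Samorodnitsky and M. S. Taqqu (1994), \emph{Stable Non-Gaussian Random Processes}. Chapman \& Hall.
\bibitem{Wa} A. Wald (1945), Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.} 16, 117--186.
\end{thebibliography}

\appendix
\section{Appendix Proofs}

\begin{proof}[Proof of Lemma \ref{lem:passage}]
The empty set is trivial, so let $\Psi$ be nonempty.

(a) For admissible $\psi$, $\PP(S_k(\psi)<x)\le e^{ax}(\E e^{-a\psi})^k$. Hence $\tau=\tau_\Psi(x)$ has a geometric tail, and all its moments are finite. Monotonicity is clear. Restarting the sums at time $\tau_\Psi(x)$ gives $R_\Psi(x+y)\le R_\Psi(x)+R_\Psi(y)$.

Let $Y_k=\max_\psi S_k(\psi)^-$ and $Y=\sup_kY_k$. Each $e^{-aS_k(\psi)}$ is a supermartingale, so $Y$ has an exponential tail by Ville's inequality. On $\{\tau>k\}$, the time $\tau-k$ is at most the time needed by the restarted sums to reach $x+Y_k$ together. For $x\ge1$, its conditional mean is thus at most $R_\Psi(x+Y_k)\le(2+Y_k)R_\Psi(x)$. Therefore
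\[
\E\tau^2\le2\sum_{k\ge0}\E(\tau-k)^+\le2R_\Psi(x)\,\E[\tau(2+Y)]\le2R_\Psi(x)\,\|\tau\|_2\,\|2+Y\|_2 .
\]
Divide by $\|\tau\|_2$.

(b) Partial sums of an integrable function with positive mean are almost surely bounded below. So there is a finite random variable $Y'$ such that $S_k(\psi')\ge cS_k(\psi)-Y'$ for all $k$ and all the finitely many pairs concerned. At $k=\tau_\Psi(bx)$ this gives $S_k(\psi')\ge cbx-Y'$, which exceeds $x$ for large $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $T=T^i_\pi(n)$. Fix $g\in G$, and let $\mathbb Q$ be the law of the experiment with $f_i$ replaced by $g$. Under $\mathbb Q$, bandit $i$ is the only optimal one. Let
\[
A=\{T\le n/2,\ S_T(\xi_g)<c\ln n\}.
\]
The event $A\cap\{T=k\}$ depends on stream $i$ only through its first $k$ observations. Since $g\ge Z_gf_i$ as measures, summing over $k$ gives
\[
\mathbb Q(A)\ge\E\big[e^{-S_T(\xi_g)};A\big]\ge n^{-c}\,\PP(A).
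\]
By Markov's inequality and the UF property, $\PP(A)\le2n^{c-1}\E_{\mathbb Q}[n-T]\to0$. Also $\PP(T>n/2)\to0$. As $G$ is finite, w.h.p.\ $S_T(\xi_g)\ge c\ln n$ for all $g\in G$ at once, and then $T\ge\tau_G(c\ln n)$. The bound in expectation follows from Cauchy--Schwarz and Lemma \ref{lem:passage}(a), exactly as in \eqref{eq:cs}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:policy}]
For $\rho'>s(f_i)$ let $\bar\zeta_{\rho'}(x)=\inf\{k:v^i_k(x)\le\rho'\}$, so that $\bar\zeta_{\rho'}\le\zeta_{\rho'}$.

\emph{A tail bound.} Suppose $y\ge x+2\ln k$ and $\PP(\zeta_{\rho'}(y)\le m)\ge1/2$, with $m$ an integer. Cut the first $k$ observations into $\lfloor k/m\rfloor$ disjoint blocks of length $m$. If $\zeta_{\rho'}(y)$, computed within one of these blocks, is at most $m$, then $v^i_k(x)\le\rho'$. By independence,
\begin{equation}\label{eq:blocks}
\PP(\bar\zeta_{\rho'}(x)>k)\le2^{-\lfloor k/m\rfloor}.
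\end{equation}
For large $x$ and $k\ge x^3$, Condition C2 allows $y=x+2\ln k$ and $m=\lceil y^2\rceil\le Ck^{2/3}$. Thus
\begin{equation}\label{eq:far}
\PP(\bar\zeta_{\rho'}(x)>k)\le2\exp(-k^{1/3}/C)\qquad(k\ge x^3).
\end{equation}
With monotonicity in $x$, this gives $\E\bar\zeta_{\rho'}(x)\le Cx^3$ for all $x\ge1$.

(a) Let $i^*$ be optimal, and let $L$ be the least integer $x\ge1$ with $\inf_kv^{i^*}_k(x)\ge\rho$. By C1 and a union bound over starting points, for integer $x$,
\[
\PP(L>x)\le\sum_{a\ge0}Ce^{-x}(a+1)^{-2}\le Ce^{-x}.
\]
Since $\sum_te^{-\ell_t}<\infty$, the number $W_0$ of periods $t\ge N$ with $\ell_t<L$ is integrable.

Fix $\rho'\in(s(f_i),\rho)$. Suppose $N\le t<n$, $\ell_t\ge L$, and bandit $i$ is sampled in period $t+1$. Put $k=T^i_{\pi^*}(t)$. The maximal index $w$ at time $t$ is at least $\rho$, and there are two cases.
\begin{itemize}
\item If $w>\rho$, then $v^i_k(\ell_n)\ge w>\rho$, so $k<\bar\zeta_\rho(\ell_n)$.
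\item If $w=\rho$, then bandit $i^*$ already attains $w$ at level $L$. By the tie-breaking rule so does bandit $i$. Hence $v^i_k(L)>\rho'$, and $k<\bar\zeta_{\rho'}(L)$.
\end{itemize}
Each $k\ge1$ occurs for at most one such $t$. Counting the initial sample,
\begin{equation}\label{eq:count}
T^i_{\pi^*}(n)\le\bar\zeta_\rho(\ell_n)+W,\qquad W=W_0+\bar\zeta_{\rho'}(L).
\end{equation}
As $L$ is independent of stream $i$, $\E\bar\zeta_{\rho'}(L)\le C\,\E L^3<\infty$. Both claims in (a) follow.

(b) Let $m=\lceil4R_\Psi(2bx)\rceil\le9R_\Psi(bx)$. By the hypothesis and Markov's inequality, $\PP(\zeta_\rho(2x)\le m)\ge1/2$ for large $x$. For $k<x^3$ and large $x$ we may therefore apply \eqref{eq:blocks} with $y=2x$. Together with \eqref{eq:far} this gives
\[
\E\bar\zeta_\rho(x)^2=\sum_{k\ge0}(2k+1)\PP(\bar\zeta_\rho(x)>k)\le Cm^2+C\le CR_\Psi(bx)^2 .
\]
Consequently
\[
\E\bar\zeta_\rho(x)\le R_\Psi(bx)+\|\bar\zeta_\rho(x)\|_2\,\PP\big(\zeta_\rho(x)>\tau_\Psi(bx)\big)^{1/2}=(1+o(1))R_\Psi(bx).
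\]
Take $x=\ell_n$ and use \eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
We use the following result of Kardaras \cite[Theorem 1.1]{Ka}; see \cite{LRR} for the role of such results in testing. A nonempty convex set of nonnegative random variables that is closed and bounded in probability contains an element $Z^*$ such that $\E[Z/Z^*]\le1$ for all its elements $Z$. Here $0/0=1$, and $z/0=\infty$ for $z>0$.

Apply this to the closure in $f$-probability of the convex set $\{Z_g:g\in H(\rho)\}$, which is bounded in $L^1(f)$. Choose $g_j\in H(\rho)$ with $\PP_f(Z_{g_j}<Z^*/2)\le2^{-j}$, and let $g=\sum_{j\ge1}2^{-j}g_j\in H(\rho)$. Let $K$ be the first $j$ with $Z_{g_j}\ge Z^*/2$. Then $\PP_f(K>j)\le2^{-j}$ and $Z_g\ge2^{-K-1}Z^*$. For any $g'\in H(\rho)$ it follows that
\[
\xi_{g'}\ge\xi_g^+-\xi_g^--(K+1)\ln2-\ln^+(Z_{g'}/Z^*).
\]
On $\{Z^*=0\}$ this holds because $\xi_{g'}=\infty$ there almost surely. The three subtracted terms are integrable, and $\E_f\xi_g^+=\infty$. So \eqref{eq:absorb} gives property (i) for $\xi_g^+$. It also gives (ii), since $\xi_g^+\dom c\xi_g^+\ge c\xi_g$.
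\end{proof}

\end{document}
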